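# Sparse envelope model with many responses: optimal selection and the exact efficiency bound

Claude

*Autonomous unpublished manuscript*

## Summary

The sparse envelope estimator of Su, Zhu, Chen & Yang (2016) has the oracle property when the number of responses $r$ is fixed. When $r$ grows with the sample size $n$, their theory gives consistency only if $r\log r=o(n)$, and gives no limiting distribution. We construct polynomial-time estimators that require only $q\log r=o(n)$, where $q$ is the number of active responses. They estimate the envelope at the optimal rate $(q\log r/n)^{1/2}$ and select the active responses at the smallest possible order of signal strength, without sparsity of the error covariance matrix or its inverse. If $q^2=o(n)$, then under an independence condition the final estimator is asymptotically normal. Its explicit covariance matrix moves from that of the oracle envelope estimator to that of the active envelope estimator as $r/n$ increases from zero to one. For fixed $q$ and normal errors, we prove that this is the exact local asymptotic minimax bound. When active and inactive responses are correlated, the oracle property can hold locally uniformly if and only if $r=o(n)$.

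*Some key words:* Envelope model; Krylov subspace; Local asymptotic minimaxity; Oracle property; Response variable selection.

## 1. Introduction

### 1·1. Background

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^r$ satisfying
$$Y=\alpha+\beta(X-\mu_X)+\varepsilon. \tag{1}$$
Here $X$ has mean $\mu_X$ and covariance matrix $\Sigma_X$, and $\varepsilon$ is independent of $X$, with mean zero and covariance matrix $\Sigma$. Both matrices are positive definite.

The envelope model of Cook et al. (2010) links $\beta$ to the eigenspaces of $\Sigma$. Su et al. (2016) introduced a sparse version, in which only $q$ active responses enter the envelope. For fixed $r$, their Theorem 4 shows that a penalized likelihood estimator is as efficient as an oracle that knows the active set and uses the inactive responses to reduce variance. For growing $r$, their Theorems 5 and 6 give a local minimizer with error $O_p[\{(r+s)\log r/n\}^{1/2}]$, and selection consistency when this rate tends to zero. Here $s$ counts nonzero off-diagonal entries of two precision matrices, and can be of order $r^2$.

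Zhu & Su (2020) developed a parallel theory for predictor envelopes, and Khare & Su (2024) studied response selection without an envelope. Zhang et al. (2023) obtained consistent envelope estimators in ultrahigh dimensions from sparse principal components, under sparsity and separation conditions on the leading eigenvectors and eigenvalues. To our knowledge, neither a limiting distribution nor an efficiency bound is available for the sparse envelope model when $r/n$ does not tend to zero.

We address these questions with new estimators. Theorems 1 and 2 replace $r+s$ by $q$ and give exact selection under a signal condition of optimal order. Theorem 3 gives the limiting distribution whatever the ratio $r/n$, and Theorem 4 shows that it cannot be improved.

Several ingredients have precedents. The Krylov description of an envelope is in Cook et al. (2013). Our selection step is related to sparse partial least squares (Chun & Keleş, 2010) and to iterative thresholding (Blumensath & Davies, 2009; Ma, 2013; Ndaoud, 2020). The inactive responses act like many control variables. In that literature, Li & Müller (2021) and Jiang et al. (2023) combine adjusted and unadjusted estimators, and Wager et al. (2016) compute random-matrix limits for ridge adjustment. Our lower bounds use Gaussian priors, as in Dicker (2016), and the Hunt–Stein device for the triangular group (James & Stein, 1961). We combine the latter with an explicit least favourable prior, given in Lemma A4.

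We write $P_A$ for the projection onto $\mathrm{span}(A)$, $A_{i\cdot}$ for the $i$th row of $A$, and $A_S$ for the rows indexed by $S$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Stochastic orders for matrices refer to the spectral norm. Letters such as $\mathbb Y$ denote data matrices with $n$ rows, and $P_c=I_n-n^{-1}1_n1_n^T$.

### 1·2. Envelopes

The envelope is the smallest $\Sigma$-invariant subspace containing $\mathrm{span}(\beta)$. Let $u\ge1$ be its dimension and $\Gamma\in\mathbb R^{r\times u}$ an orthonormal basis. Then $\beta=\Gamma\eta$ and $\Sigma\Gamma=\Gamma\Omega$, with $\Omega$ positive definite. By the Cayley–Hamilton theorem, minimality is equivalent to
$$\mathrm{rank}(\eta,\Omega\eta,\ldots,\Omega^{u-1}\eta)=u. \tag{2}$$
The active set is $\mathcal A=\{i:\Gamma_{i\cdot}\ne0\}$, and $\mathcal I$ is its complement. We put $q=|\mathcal A|$, $k=q-u$ and $m=r-q$. An active response can have zero regression coefficients, so $\mathcal A$ cannot be found by thresholding the least squares estimator $\hat\beta_{\rm ols}$. As in the theory of Su et al. (2016), $u$ is treated as known.

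## 2. Sparse envelope estimation with many responses

### 2·1. Formulation

Let $(\Gamma_{\mathcal A},\Gamma_{\mathcal A,0})$ be a $q\times q$ orthogonal matrix. Define
$$M=\Gamma_{\mathcal A}^T(Y-\alpha)_{\mathcal A}=\eta(X-\mu_X)+e,\qquad W=\Gamma_{\mathcal A,0}^T(Y-\alpha)_{\mathcal A},\qquad Z=(Y-\alpha)_{\mathcal I}.$$
Then $\mathrm{var}(e)=\Omega$ and $\Lambda=\mathrm{var}(M)=\Omega+\eta\Sigma_X\eta^T$. Write $W=B^TZ+\xi$, with $\xi$ uncorrelated with $Z$, and set
$$\Psi=\mathrm{var}(\xi),\qquad \Delta=\mathrm{var}(B^TZ),\qquad \Sigma_W=\Psi+\Delta.$$
Thus $\Delta=0$ exactly when the active and inactive responses are uncorrelated.

For $\Sigma_W^{-1}\preceq K\preceq\Psi^{-1}$, let
$$\begin{aligned}T(K)&=\Lambda\otimes K+\Omega^{-1}\otimes\Sigma_W-2I_{uk},\\ V(K)&=\Sigma_X^{-1}\otimes\Gamma_{\mathcal A}\Omega\Gamma_{\mathcal A}^T+(\eta^T\otimes\Gamma_{\mathcal A,0})T(K)^{-1}(\eta\otimes\Gamma_{\mathcal A,0}^T).\end{aligned}$$
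For fixed $r$ and normal errors, Propositions 4 and 5 of Su et al. (2016) identify the two extremes. The oracle envelope estimator has asymptotic covariance matrix $V_O=V(\Psi^{-1})$. The active envelope estimator, which discards $Y_{\mathcal I}$, has $V(\Sigma_W^{-1})$.

Our results involve two intermediate families. The first is
$$K_\gamma=(1-\gamma)\Psi^{-1}+\gamma(\Psi+\Delta/\gamma)^{-1}\quad(0<\gamma\le1),\qquad K_0=\Psi^{-1}. \tag{3}$$
The second is
$$K^*_\phi=\int(\Psi+\lambda\Delta)^{-1}\,\mathrm{MP}_\phi(d\lambda)\quad(0\le\phi\le\infty). \tag{4}$$
Here $\mathrm{MP}_\phi$ is the Marchenko–Pastur law with mean $1$ and variance $1/\phi$, while $\mathrm{MP}_0$ and $\mathrm{MP}_\infty$ are the point masses at $0$ and $1$. Both families lie between $\Sigma_W^{-1}$ and $\Psi^{-1}$, by simultaneous diagonalization of $\Psi$ and $\Delta$ and Jensen's inequality.

### 2·2. Response variable selection via thresholded Krylov iteration

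Let $\Sigma_Y=\mathrm{var}(Y)$ and $\Sigma_{YX}=\mathrm{cov}(Y,X)$. For $\rho>0$, put
$$D=(D_0,\ldots,D_{u-1}),\qquad D_j=(\rho\Sigma_Y)^j\Sigma_{YX}=\Gamma(\rho\Lambda)^j\eta\Sigma_X.$$
The range of $\Lambda-\Omega$ lies in $\mathrm{span}(\eta)$, so (2) also holds with $\Lambda$ in place of $\Omega$. Hence $D$ spans the envelope, and its nonzero rows are indexed by $\mathcal A$.

Split the sample into $u$ folds of nearly equal size, labelled $0,\ldots,u-1$, and use superscripts for their sample covariance matrices. For $F=(F_0,\ldots,F_{u-1})$ with $r\times p$ blocks, define
$$\Phi(F)=\big(\hat\Sigma_{YX}^{(0)},\ \rho\hat\Sigma_Y^{(1)}F_0,\ \ldots,\ \rho\hat\Sigma_Y^{(u-1)}F_{u-2}\big).$$

**Algorithm 1.** Selection and pilot estimation.

1. Set $F^{(0)}=0$ and $t_*=u+\lceil\log_2n\rceil$.
2. For $t=0,\ldots,t_*-1$, obtain $F^{(t+1)}$ from $\Phi(F^{(t)})$ by setting to zero every row of norm at most $\tau$.
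3. Output the set $\hat{\mathcal A}$ of nonzero rows of $F^{(t_*)}$, its $u$ leading left singular vectors $\tilde\Gamma$, and $\tilde\beta=P_{\tilde\Gamma}\hat\beta_{\rm ols}$.

For fixed $p$ and $u$, this takes $O(nr\log n)$ operations.

### 2·3. Efficient estimation

Let $P_1$ project onto the column space of the centred data matrix of the unselected responses, and let $P_2=P_c-P_1$. When selection is correct, the variation $B^TZ$ lies entirely in the first of these two parts of the sample space. We therefore treat them as two groups with different immaterial covariance matrices, in the spirit of Su & Cook (2013).

Put $\pi_g=\mathrm{rank}(P_g)/(n-1)$ and
$$S_g=n^{-1}\mathbb Y_{\hat{\mathcal A}}^TP_g\mathbb Y_{\hat{\mathcal A}}+\nu I,\qquad \nu=(|\hat{\mathcal A}|^2/n)^{1/4},$$
where $\mathbb Y_{\hat{\mathcal A}}$ holds the selected responses. Let $S_{\rm res}$ be their residual covariance matrix after regression on $X$. We take one Newton-type step for the criterion $\log|G^TS_{\rm res}G|+\sum_g\pi_g\log|G_0^TS_gG_0|$.

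**Algorithm 2.** The final estimator.

1. Let $G=\tilde\Gamma_{\hat{\mathcal A}}$, with orthogonal completion $G_0$. Set $\tilde\Omega=G^TS_{\rm res}G$ and $\tilde A_g=\pi_g(G_0^TS_gG_0)^{-1}$.
2. Compute $\mathrm{vec}(\hat H)=\tilde T^{-1}\mathrm{vec}(\tilde U)$, where
$$\begin{aligned}\tilde U&=\sum_g\tilde A_gG_0^TS_gG-G_0^TS_{\rm res}G\tilde\Omega^{-1},\\ \tilde T&=\sum_g(G^TS_gG)\otimes\tilde A_g+\tilde\Omega^{-1}\otimes(G_0^TS_{\rm res}G_0)-2I.\end{aligned}$$
3. Output $\hat\beta$, with $\hat\beta_{\hat{\mathcal A}}=P_{G+G_0\hat H}(\hat\beta_{\rm ols})_{\hat{\mathcal A}}$ and all other rows zero.

If a step is undefined, take $\hat\beta=\tilde\beta$. A variance estimator $\hat V$ is obtained from the formula for $V(K)$ by substituting $\hat\Sigma_X$, $G$, $G_0$, $\tilde\Omega$, $\tilde\Gamma^T\hat\beta_{\rm ols}$ and $\tilde T$ for their population counterparts.

### 2·4. Theoretical properties of the estimators

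The model may change with $n$, and $r\to\infty$.

*Assumption 1.* For a constant $\kappa$, $E\exp\{v^T(Y-\alpha)\}\le\exp(\kappa\|v\|^2/2)$ whenever $v$ has at most $2q$ nonzero entries. The same inequality holds for $X-\mu_X$ and all $v\in\mathbb R^p$.

*Assumption 2.* The integers $p$ and $u$ and the distribution of $X$ are fixed. The pair $(\eta,\Omega)$ stays in a compact set on which $\Omega$ is positive definite and (2) holds.

The compactness condition is automatic when $\eta$ and $\Omega$ do not depend on $n$. Under it, Assumption 1 follows from the two high-dimensional assumptions of Su et al. (2016). We need no eigenvalue gap and no lower bound on the eigenvalues of $\mathrm{var}(Z)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0<\rho\le1/(8\kappa)$. There is a constant $c_1$ such that, if $\tau\ge c_1(\log r/n)^{1/2}$ and $q\tau^2\to0$, then*
$$\|P_{\tilde\Gamma}-P_\Gamma\|_F+\|\tilde\beta-\beta\|_F=O_p(q^{1/2}\tau).$$

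**Theorem 2.** *Under the conditions of Theorem 1, there is a constant $c_2$ such that, if $\min_{i\in\mathcal A}\|\Gamma_{i\cdot}\|\ge c_2\tau$, then $\mathrm{pr}(\hat{\mathcal A}=\mathcal A)\to1$ and*
$$\|P_{\tilde\Gamma}-P_\Gamma\|_F+\|\tilde\beta-\beta\|_F=O_p\{(q/n)^{1/2}\}.$$

For $\beta$ alone, the rate in Theorem 1 is the familiar rate for sparse means. The point of the two theorems is that the whole envelope and its active set can be recovered at no further cost. With $\tau$ of order $(\log r/n)^{1/2}$, a standard argument shows that the rate in Theorem 1 and the signal condition in Theorem 2 have optimal order.

**Proposition 1.** *Let $p=u=1$, $X\sim N(0,1)$, $\varepsilon\sim N(0,I_r)$, $2\le q\le r^{1/2}$ and $q\log r=o(n)$. There is $c>0$ such that the following holds for large $n$. Over unit vectors $\beta$ with $q$ nonzero entries, each at least $c(\log r/n)^{1/2}$, every selection rule has maximal error probability at least $1/2$. Also, every estimator has error at least $c(q\log r/n)^{1/2}$ with probability at least $1/2$ for some such $\beta$.*

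From now on $q>u$; if $q=u$, the estimator reduces to least squares on the selected responses.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\Sigma_W^{-1}\preceq K\preceq\Psi^{-1}$. Then the eigenvalues of $T(K)$ are bounded away from zero, uniformly in $n$ and $K$. Moreover, $V_O\preceq V(K)$, with equality only if $K=\Psi^{-1}$.*

*Assumption 3.* The vectors $e$, $\xi$ and $Z$ are mutually independent, $Z$ has a Lebesgue density, and $\|\Psi^{-1}\|$ is bounded.

The first two requirements hold automatically for normal errors.

**Theorem 3.** *Let the conditions of Theorem 2, including its signal condition, and Assumption 3 hold, with $q^2/n\to0$. Put $\gamma_n=\min\{1,m/(n-1)\}$. For any unit vectors $a_n\in\mathbb R^{qp}$ such that $a_n^TV(K_{\gamma_n})a_n\to v$,*
$$n^{1/2}a_n^T\mathrm{vec}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\to N(0,v)$$
*in distribution. Furthermore, $\mathrm{pr}(\hat\beta_{\mathcal I}=0)\to1$ and $\|\hat V-V(K_{\gamma_n})\|=o_p(1)$.*

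In particular, the oracle property holds whenever $r=o(n)$, however dense the regression of $W$ on $Z$.

### 2·5. The efficiency bound

Fix $q>u$ and a sub-Gaussian distribution for $X$. Fix also a value $\theta_0$ of $\theta=(\Gamma_{\mathcal A},\Gamma_{\mathcal A,0},\eta,\Omega,\Psi,\Delta)$ at which (2) holds, $\Gamma_{\mathcal A}$ has no zero row, and $\Omega$ and $\Psi$ are positive definite.

Let $\mathcal P_n(\zeta)$ be the class of sparse envelope models with normal errors, $\mathcal A=\{1,\ldots,q\}$, $\theta$ within distance $\zeta$ of $\theta_0$, and $\mathrm{var}(Z)\preceq I_m$. Let $\mathcal P_n^0(\zeta)$ be the subclass with $\mathrm{var}(Z)=I_m$. For small $\zeta$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity on this subclass, as Su et al. (2016) assume.

Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets. Define
$$\mathcal R(\mathcal P)=\lim_{\zeta\downarrow0}\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P_n(\zeta)}E\,\ell\{n^{1/2}\mathrm{vec}(\check\beta_{\mathcal A}-\beta_{\mathcal A})\},$$
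and define $\mathcal R(\mathcal P^0)$ likewise. The infimum is over all estimators, including those that know $\mathcal A$ and $\theta_0$. Let $\mathcal L(K)$ be the expectation of $\ell$ under $N\{0,V(K)\}$, evaluated at $\theta_0$.

**Theorem 4.** *Suppose that $r\to\infty$, $\log r=o(n)$ and $r/n\to\phi\in[0,\infty]$. Put $\gamma=\min(\phi,1)$. Then*
$$\mathcal R(\mathcal P)=\mathcal L(K_\gamma),\qquad \mathcal R(\mathcal P^0)=\mathcal L(K^*_\phi).$$
*Both identities also hold with the upper limit in $n$. The first value is attained by $\hat\beta$, with $\rho$ as in Theorem 1 and $\tau=(\log r/n)^{1/4}$.*

**Corollary 1.** *Suppose that $r\to\infty$, $\log r=o(n)$ and $\Delta\ne0$ at $\theta_0$. There is an estimator for which $n^{1/2}\mathrm{vec}(\check\beta_{\mathcal A}-\beta_{\mathcal A})\to N(0,V_O)$ along every sequence of models in $\mathcal P_n(\zeta_n)$, for every $\zeta_n\to0$, if and only if $r=o(n)$. The same is true for $\mathcal P_n^0$.*

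## 3. Numerical illustration

Take $p=u=1$, $q=2$, $\Sigma_X=\eta=\Omega=1$, $\Psi=0.2$ and $\Delta=0.8$. In the direction $\Gamma_{\mathcal A,0}$, least squares has asymptotic variance $1$, and $V(K)$ gives $1/(2K-1)$. For (3) this equals $(4+\gamma)/(36-31\gamma)$. For (4) with $0<\phi<\infty$, $K$ is the positive root of the Marchenko–Pastur equation $K^{-1}=\Psi+\Delta/(1+\Delta K/\phi)$. Table 1 evaluates these formulae; it is not a simulation.

Table 1. *Smallest attainable asymptotic variance*

| $\phi=\lim r/n$ | 0 | 0·5 | 0·75 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|---|
| $\mathrm{var}(Z)$ unknown | 0·111 | 0·220 | 0·373 | 1 | 1 | 1 |
| $\mathrm{var}(Z)=I_m$ | 0·111 | 0·205 | 0·274 | 0·344 | 0·553 | 1 |

## 4. Discussion

Selection and oracle efficiency have different limits. For fixed $q$, selection has no first-order cost when $\log r=o(n)$. The gain from the inactive responses starts to shrink when $r$ is proportional to $n$. Over $\mathcal P$ it vanishes once $r\ge n$, and discarding those responses is then minimax.

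Our theorems concern Algorithms 1 and 2, and make no claim about the penalized likelihood estimator of Su et al. (2016). The least favourable prior for $\mathcal P$ uses ill-conditioned matrices $\mathrm{var}(Z)$. For classes between $\mathcal P^0$ and $\mathcal P$, such as those with a prescribed condition number, Theorem 4 only brackets the minimax risk when $0<\phi<\infty$. We also leave open the limiting distribution when $q^2/n$ does not tend to zero or Assumption 3 fails.

# Supplementary material

Throughout, $C$ is a constant that does not depend on $n$ and may change between occurrences.

## A. Proofs

### A·1. Estimation and selection

*Proof of Theorem 1.* Let $v,w$ be fixed unit vectors with at most $2q$ nonzero entries. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality gives, for $1\le x\le n$,
$$\mathrm{pr}\{|v^T(\hat\Sigma_Y^{(j)}-\Sigma_Y)w|>C(x/n)^{1/2}\}\le Ce^{-x},\qquad E\{v^T(\hat\Sigma_Y^{(j)}-\Sigma_Y)w\}^2\le C/n. \tag{A1}$$
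The same bounds hold for sample covariances involving $X$.

Apply (A1) over $1/4$-nets of all coordinate spheres of dimension at most $2q$. There are at most $(Cr)^{4q}$ pairs of points. Hence all submatrices of $\hat\Sigma_Y^{(j)}-\Sigma_Y$ with at most $2q$ rows and columns have norm $O_p\{(q\log r/n)^{1/2}\}=o_p(1)$, uniformly. The corresponding submatrices of $\Sigma_Y$ have norm at most $\kappa$. Thus, with probability tending to one,
$$\|\{\Phi(F)-\Phi(F')\}_S\|_F\le\|F-F'\|_F/4 \tag{A2}$$
whenever $|S|\le2q$ and $F-F'$ has at most $2q$ nonzero rows.

We compare the algorithm with an iteration that knows $\mathcal A$. Let $\Pi$ be the coordinate projection onto $\mathcal A$, and define
$$\bar D_0=\hat\Sigma_{YX}^{(0)},\qquad D_j^\circ=\Pi\bar D_j,\qquad \bar D_j=\rho\hat\Sigma_Y^{(j)}D_{j-1}^\circ\quad(j\ge1).$$
Put $N_0=\hat\Sigma_{YX}^{(0)}-\Sigma_{YX}$ and $N_l=\rho(\hat\Sigma_Y^{(l)}-\Sigma_Y)D_{l-1}^\circ$. Since $\Pi D_j=D_j$, induction gives
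$$\bar D_j-D_j=\sum_{l=0}^j(\rho\Sigma_Y\Pi)^{j-l}N_l.$$
Every row of $(\rho\Sigma_Y\Pi)^{j-l}$ is nonrandom, has at most $q$ nonzero entries, and has norm at most one. The columns of $D_{l-1}^\circ$ are supported on $\mathcal A$ and independent of fold $l$. By (A1) and (A2), their norms are at most $C$ with probability tending to one.

Condition on the folds before $l$ and apply (A1) to each entry of each summand, with $x=2\log r$. For $c_1$ large enough, a union bound gives
$$\max_i\|(\bar D-D)_{i\cdot}\|\le\tau/2 \tag{A3}$$
with probability tending to one. Summing the conditional second moments over $i\in\mathcal A$ gives
$$\|D^\circ-D\|_F=O_p\{(q/n)^{1/2}\}. \tag{A4}$$

Work on the event where (A2) and (A3) hold. Let $D^{(t)}$ keep the first $\min(t,u)$ blocks of $D^\circ$ and set the others to zero. Then $\Pi\Phi(D^{(t)})=D^{(t+1)}$, and the inactive rows of $\Phi(D^{(t)})$ have norm at most $\tau/2$. We claim that $F^{(t)}$ has fewer than $q$ nonzero inactive rows, and that
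$$d_t=\|F^{(t)}-D^{(t)}\|_F\le2q^{1/2}\tau.$$

The claim holds for $t=0$. Assume it at $t$, and let $E=\Phi(F^{(t)})-\Phi(D^{(t)})$. By (A2), $\|E_S\|_F\le d_t/4\le q^{1/2}\tau/2$ for $|S|\le2q$. An inactive row that survives thresholding satisfies
$$\|E_{i\cdot}\|>\tau/2,\qquad \|F^{(t+1)}_{i\cdot}\|\le2\|E_{i\cdot}\|.$$
There are therefore fewer than $q$ such rows. An active row of $F^{(t+1)}-D^{(t+1)}$ has norm at most $\|E_{i\cdot}\|+\tau$. Taking $S$ to be $\mathcal A$ together with the surviving rows gives $d_{t+1}\le d_t/2+q^{1/2}\tau$, which proves the claim.

Write $F=F^{(t_*)}$. The claim and (A3) give $\|F-D\|_F\le3q^{1/2}\tau$. By Assumption 2, the $u$th singular value of $D$ is at least some constant $\sigma>0$. Since $P_{\tilde\Gamma}F$ is a best rank-$u$ approximation to $F$,
$$2^{-1/2}\sigma\|P_{\tilde\Gamma}-P_\Gamma\|_F\le\|(I-P_{\tilde\Gamma})D\|_F\le2\|F-D\|_F. \tag{A5}$$
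For large $n$, $F$ has rank at least $u$, so $\tilde\Gamma$ is supported on $\hat{\mathcal A}$. Hence
$$\|\tilde\beta-\beta\|_F\le\|P_{\tilde\Gamma}-P_\Gamma\|_F\|\eta\|+\|(\hat\beta_{\rm ols}-\beta)_{\hat{\mathcal A}}\|_F. \tag{A6}$$
By (A1), the largest absolute entry of $\hat\beta_{\rm ols}-\beta$ is $O_p\{(\log r/n)^{1/2}\}$. As $|\hat{\mathcal A}|\le2q$, the theorem follows. □

*Proof of Theorem 2.* Take $c_2=3/\sigma$. The active rows of $D$ have norm at least $3\tau$, so those of $D^\circ$ have norm at least $2\tau$. If an active row is deleted in forming $F^{(t+1)}$ with $t\ge u-1$, then
$$\|E_{i\cdot}\|\ge\|D^\circ_{i\cdot}\|-\tau\ge\|D^\circ_{i\cdot}\|/2.$$
Every row of $F^{(t+1)}-D^\circ$ thus has norm at most $2\|E_{i\cdot}\|$, and at most $2q$ rows are nonzero. By (A2), $d_{t+1}\le d_t/2$, so $d_{t_*}\le q^{1/2}\tau/n<\tau$ for large $n$.

A wrongly included or excluded row would contribute more than $\tau$ to $d_{t_*}$. Hence $\hat{\mathcal A}=\mathcal A$. The rate follows from (A4)–(A6) and $\|(\hat\beta_{\rm ols}-\beta)_{\mathcal A}\|_F=O_p\{(q/n)^{1/2}\}$. □

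*Proof of Proposition 1.* Among coordinates $2,\ldots,r$, choose $q-1$ disjoint blocks of common size $b\ge r^{1/2}$. In each block set one entry of $\beta$ equal to $a=\{\log r/(20n)\}^{1/2}$. Choose $\beta_1>0$ to give unit norm, and set all other entries to zero.

Any one such vector differs in fewer than $(q-1)/2$ blocks from at most $2^{q-1}b^{(q-1)/2}$ vectors. Greedy selection therefore gives a family with pairwise squared distances at least $(q-1)a^2$ and, for large $r$, log-cardinality at least $(q-1)(\log r)/5$. The pairwise Kullback–Leibler divergences are $n\|\beta-\beta'\|^2/2\le n(q-1)a^2$.

By Fano's inequality, every rule for identifying the member has maximal error probability at least $3/4-o(1)$. Exact selection identifies the member, as does estimation with error less than $(q-1)^{1/2}a/2$. □

### A·2. Asymptotic normality

*Proof of Proposition 2.* For $h\in\mathbb R^{k\times u}$, replacing $K$ by $\Sigma_W^{-1}$ gives
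$$\mathrm{vec}(h)^TT(K)\mathrm{vec}(h)\ge\|\Sigma_W^{-1/2}h\eta\Sigma_X^{1/2}\|_F^2+\|\Sigma_W^{-1/2}(h\Omega-\Sigma_Wh)\Omega^{-1/2}\|_F^2.$$
As $\|\Sigma_W\|\le\kappa$, the right side is at least $b^2/C$, where $b=\|h\eta\|_F+\|h\Omega-\Sigma_Wh\|_F$. The identity
$$h\Omega^{j+1}\eta=\Sigma_Wh\Omega^j\eta+(h\Omega-\Sigma_Wh)\Omega^j\eta$$
gives $\|h\Omega^j\eta\|_F\le Cb$ for $j<u$. By (2) and compactness, $\|h\|_F\le Cb$. This proves the first assertion.

Write $T=T(K)$ and $T_O=T(\Psi^{-1})$. Then $T_O-T=\Lambda\otimes(\Psi^{-1}-K)\succeq0$, so $V_O\preceq V(K)$. If equality holds, the positive semidefinite matrix $T^{-1}-T_O^{-1}=T^{-1}(T_O-T)T_O^{-1}$ annihilates $x\otimes y$ for all $x\in\mathrm{span}(\eta)$ and $y\in\mathbb R^k$. Thus $T_O^{-1}(x\otimes y)$ is orthogonal to the range of $T_O-T$.

If $K\ne\Psi^{-1}$, choose $x\ne0$ and a nonzero $y$ in the range of $\Psi^{-1}-K$. Then $x\otimes y$ belongs to the range of $T_O-T$, so $(x\otimes y)^TT_O^{-1}(x\otimes y)=0$, a contradiction. □

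Let $\mathbb X,\mathbb M,\mathbb E,\mathbb W,\mathbb Z$ and $\Xi$ be the data matrices of $X-\mu_X,M,e,W,Z$ and $\xi$. The vectors $M$ and $W$ are sub-Gaussian by Assumption 1. So are $e$ and $\xi$, by independence and Jensen's inequality. Put $\delta=(q/n)^{1/2}$.

**Lemma A1.** *Let $\mathbb V$ be $n\times l$, $l\le n$, with independent, identically distributed, centred rows having covariance matrix $\Sigma_V$ and bounded sub-Gaussian constant. Let $A$ be an independent symmetric matrix with $\|A\|=O_p(1)$. Then*
$$n^{-1}\mathbb V^TA\mathbb V=n^{-1}\mathrm{tr}(A)\Sigma_V+O_p\{(l/n)^{1/2}\}.$$

*Proof.* Condition on $A$ and rescale so that $\|A\|\le1$. For a unit vector $v$, the entries of $\mathbb Vv$ are independent and sub-Gaussian. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), $n^{-1}v^T\mathbb V^TA\mathbb Vv$ deviates from its mean by more than $x$ with probability at most $2\exp\{-n\min(x^2,x)/C\}$. Take a union bound over a $1/4$-net with at most $9^l$ points. □

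The next lemma allows any fixed number of groups, which is needed for Theorem 4.

**Lemma A2.** *Assume the conditions of Theorem 3. Run Algorithm 2 with a fixed number $J$ of projections. Suppose that, when $\hat{\mathcal A}=\mathcal A$, these equal mutually orthogonal projections $P_1,\ldots,P_J$ that are functions of $\mathbb Z$, sum to $P_c$, and satisfy:*

(i) *$n^{-1}\mathbb W^TP_g\mathbb W=\Theta_g+O_p(\delta)$, where $\Theta_g\succeq\pi_g\Psi$ is a function of $\mathbb Z$;*

(ii) *$\sum_i\|(P_g\mathbb W)_{i\cdot}\|^4=o_p(n^2)$;*

(iii) *$\sum_{g:\pi_g>0}\pi_g^2\Theta_g^{-1}=K+o_p(1)$ for nonrandom matrices $K=K_n$ between $\Sigma_W^{-1}$ and $\Psi^{-1}$.*

*Then the conclusions of Theorem 3 hold with $K$ in place of $K_{\gamma_n}$.*

*Proof.* By Theorem 2 we may take $\hat{\mathcal A}=\mathcal A$. Within this proof, write $\Gamma,\Gamma_0$ for $\Gamma_{\mathcal A},\Gamma_{\mathcal A,0}$. We have
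$$\nu\to0,\qquad \delta/\nu=n^{-1/4},\qquad \delta^2+\delta n^{-1/4}=o(n^{-1/2}).$$
The estimators $\hat\beta$ and $\hat V$ are unchanged by orthogonal changes of the bases $G$ and $G_0$. By Theorem 2, we may therefore take
$$G=(\Gamma+\Gamma_0H)(I+H^TH)^{-1/2},\qquad G_0=(\Gamma_0-\Gamma H^T)(I+HH^T)^{-1/2},$$
with $H=O_p(\delta)$.

In the basis $(\Gamma,\Gamma_0)$, Lemma A1 and (i) show that the diagonal blocks of $S_g$ are $\pi_g\Lambda+\nu I$ and $\Theta_g+\nu I$, up to $O_p(\delta)$. Those of $S_{\rm res}$ are $\Omega$ and $\Sigma_W$, to the same order. The same approximations then hold in the basis $(G,G_0)$.

In the basis $(\Gamma,\Gamma_0)$, the lower left blocks are $n^{-1}\mathbb W^TP_g\mathbb M$ and $n^{-1}\mathbb W^T(P_c-P_{P_c\mathbb X})\mathbb E$. Both are $O_p(\delta)$, by conditional second moments. Also $\mathbb W^TP_{P_c\mathbb X}\mathbb E=O_p(q^{1/2})$, since this projection has rank at most $p$ and is independent of the errors. Consequently,
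$$\begin{aligned}G_0^TS_gG&=n^{-1}\mathbb W^TP_g\mathbb M+(\Theta_g+\nu I)H-H(\pi_g\Lambda+\nu I)+O_p(\delta^2),\\ G_0^TS_{\rm res}G&=n^{-1}\mathbb W^TP_c\mathbb E+\Sigma_WH-H\Omega+O_p(\delta^2).\end{aligned} \tag{A7}$$

Put $A_g=\pi_g(\Theta_g+\nu I)^{-1}$. Then $A_g\preceq\Psi^{-1}$ and $\sum_gA_g(\Theta_g+\nu I)=I$. Since $G_0^TS_gG_0\succeq\nu I$, the resolvent identity gives $\tilde A_g-A_g=O_p(\delta/\nu)=O_p(n^{-1/4})$. For $\pi_g>0$ it also gives $\|\pi_gA_g-\pi_g^2\Theta_g^{-1}\|\le\nu\|\Psi^{-1}\|^2$. Hence $\sum_g\pi_gA_g=K+o_p(1)$.

Define
$$\begin{aligned}U&=n^{-1}\Big(\sum_gA_g\mathbb W^TP_g\mathbb M-\mathbb W^TP_c\mathbb E\Omega^{-1}\Big),\\ T^\circ&=\sum_g(\pi_g\Lambda+\nu I)\otimes A_g+\Omega^{-1}\otimes\Sigma_W-2I.\end{aligned}$$
The matrix $T^\circ$ is a function of $\mathbb Z$ and equals $T(K)+o_p(1)$, so its inverse is $O_p(1)$ by Proposition 2. The block approximations and (A7) yield
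$$\tilde T=T^\circ+O_p(n^{-1/4}),\qquad \mathrm{vec}(\tilde U)=\mathrm{vec}(U)-T^\circ\mathrm{vec}(H)+O_p(\delta n^{-1/4}).$$
Since $U$ and $H$ are $O_p(\delta)$, it follows that
$$\mathrm{vec}(H+\hat H)=(T^\circ)^{-1}\mathrm{vec}(U)+o_p(n^{-1/2}). \tag{A8}$$
Now $G+G_0\hat H=\Gamma+\Gamma_0(H+\hat H)+O_p(\delta^2)$. Expanding its projection matrix gives
$$\hat\beta_{\mathcal A}-\beta_{\mathcal A}=n^{-1}\Gamma\mathbb E^T\mathbb X\Sigma_X^{-1}+\Gamma_0(H+\hat H)\eta+o_p(n^{-1/2}). \tag{A9}$$

Condition on $(\mathbb W,\mathbb Z)$, which is independent of $(\mathbb X,\mathbb E)$. Let $v_i^T$ and $w_i^T$ be the rows of $\sum_gP_g\mathbb WA_g$ and $P_c\mathbb W$. Then
$$n^{1/2}\mathrm{vec}(U)=n^{-1/2}\sum_i\{M_i\otimes v_i-(\Omega^{-1}e_i)\otimes w_i\}$$
is a sum of conditionally independent centred vectors. By (i) and the orthogonality of the $P_g$,
$$n^{-1}\sum_iv_iv_i^T=K+o_p(1),\quad n^{-1}\sum_iv_iw_i^T=I+o_p(1),\quad n^{-1}\sum_iw_iw_i^T=\Sigma_W+o_p(1).$$
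Since $E(Me^T)=\Omega$, its conditional covariance matrix is $T(K)+o_p(1)$.

The vector $n^{-1/2}\mathrm{vec}(\mathbb E^T\mathbb X)$ has covariance matrix $\Sigma_X\otimes\Omega$. It is conditionally uncorrelated with $U$, because $\sum_iv_i=\sum_iw_i=0$. By (A8) and (A9), the statistic in Theorem 3 is therefore, up to $o_p(1)$, a sum of conditionally independent centred terms with total variance $a_n^TV(K)a_n+o_p(1)$. The sum of their conditional fourth moments is
$$O_p\Big\{n^{-2}\sum_i(1+\|v_i\|^4+\|w_i\|^4)\Big\}=o_p(1)$$
by (ii). Lyapunov's theorem gives the stated limit. Each factor in $\hat V$ is consistent in spectral norm, so $\hat V$ is consistent. □

*Proof of Theorem 3.* We check Lemma A2 with $J=2$. Since $Z$ has a density, $\pi_1=\gamma_n$ almost surely. We have $P_2\mathbb W=P_2\Xi$, with $P_2$ independent of $\Xi$. Applying Lemma A1 to $(\Xi,P_2)$ and to $(\mathbb W,P_c)$ gives (i), with
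$$\Theta_2=\pi_2\Psi,\qquad \Theta_1=\pi_1\Psi+\Delta.$$
Then (iii) holds with $K=K_{\gamma_n}$. The rows of a projection matrix have norm at most one, so all entries of $P_2\Xi$ and $P_c\mathbb W$ have bounded fourth moments. The sums in (ii) thus have expectation $O(nq^2)=o(n^2)$. □

### A·3. The efficiency bound

In the lower bounds, all fixed parameters are evaluated at $\theta_0$, and $\alpha=0$. For $t=(f,h)\in\mathbb R^{u\times p}\times\mathbb R^{k\times u}$, define
$$\eta_t=\eta+n^{-1/2}f,\qquad O_t=(\Gamma_{\mathcal A},\Gamma_{\mathcal A,0})\exp(n^{-1/2}\mathcal J),\qquad \mathcal J=\begin{pmatrix}0&-h^T\\h&0\end{pmatrix}.$$
Generate the active responses by
$$\mathbb Y_{\mathcal A}=(\mathbb X\eta_t^T+\mathbb E,\ \mathbb W)O_t^T. \tag{A10}$$
Their coefficient matrix $\beta_t$ satisfies $n^{1/2}(\beta_t-\beta_0)\to\Gamma_{\mathcal A}f+\Gamma_{\mathcal A,0}h\eta$.

**Lemma A3.** *Suppose that $(\mathbb X,\mathbb Z,\mathbb Y_{\mathcal A})$ is observed, where (A10) holds and $\mathbb Z$ is independent of $\mathbb X$, with a law free of $t$. Let $\mathbb H\succeq0$ be an $n\times n$ function of $\mathbb Z$ whose eigenvalues satisfy, in probability,*
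$$n^{-1}\sum_i\lambda_i\to1,\qquad n^{-1}\max_i\lambda_i\to0,\qquad n^{-1}\sum_i(\Psi+\lambda_i\Delta)^{-1}\to K,$$
*with $K$ nonrandom. Given $(\mathbb X,\mathbb Z)$, let $\mathbb E$ have independent $N(0,\Omega)$ rows and, independently, let $\mathrm{vec}(\mathbb W^T)\sim N(0,I_n\otimes\Psi+\mathbb H\otimes\Delta)$. Then every estimator sequence satisfies*
$$\sup_{I\ {\rm finite}}\liminf_n\max_{t\in I}E_t\,\ell\{n^{1/2}\mathrm{vec}(\check\beta_{\mathcal A}-\beta_t)\}\ge\mathcal L(K).$$

*Proof.* Condition on $(\mathbb X,\mathbb Z)$. Express the observations in an eigenbasis of $\mathbb H$, and the active responses in the basis $O_0$. Let $x_i^T$ be the rotated rows of $\mathbb X$, and put $\Psi_i=\Psi+\lambda_i\Delta$ and $\Sigma_i=\mathrm{diag}(\Omega,\Psi_i)$.

Subtract from each rotated response its mean at $t=0$ and multiply by $\Sigma_i^{-1/2}$. This gives independent vectors $z_i$, distributed under $t$ as $N(a_i,I+E_i)$, where
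$$\begin{aligned}a_i&=n^{-1/2}\Sigma_i^{-1/2}\begin{pmatrix}f\\h\eta\end{pmatrix}x_i+O(\|x_i\|/n),\\ I+E_i&=\exp(n^{-1/2}\mathcal J_i)\exp(n^{-1/2}\mathcal J_i^T),\qquad \mathcal J_i=\Sigma_i^{-1/2}\mathcal J\Sigma_i^{1/2}.\end{aligned}$$
Since $\|\mathcal J_i\|^2\le C(1+\lambda_i)$, we have $\max_i\|E_i\|=o_p(1)$. With probability tending to one, uniformly in $i$,
$$E_i=n^{-1/2}(\mathcal J_i+\mathcal J_i^T)+O\{(1+\lambda_i)/n\}.$$
The squared norms of the remainders in $a_i$ and $E_i$ sum to $o_p(1)$.

The matrix $\mathcal J_i+\mathcal J_i^T$ has zero diagonal blocks and lower left block $\Psi_i^{-1/2}h\Omega^{1/2}-\Psi_i^{1/2}h\Omega^{-1/2}$. Hence, in probability,
$$\tfrac12\sum_i\|E_i\|_F^2\to\mathrm{tr}(h^TKh\Omega+h^T\Sigma_Wh\Omega^{-1}-2h^Th).$$
Each entry of $\Psi_i^{-1}$ is a bounded function of $\lambda_i$. Applying Lemma A1 to $\mathbb X$ and these functions of $\mathbb H$ gives $n^{-1}\sum_ix_ix_i^T\otimes\Psi_i^{-1}\to\Sigma_X\otimes K$. Therefore
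$$\sum_i\|a_i\|^2\to\mathrm{tr}(f^T\Omega^{-1}f\Sigma_X)+\mathrm{tr}(h^TKh\eta\Sigma_X\eta^T).$$
With $t$ vectorized, the two limits sum to $t^T\mathcal Ft$, where $\mathcal F=\mathrm{diag}\{\Sigma_X\otimes\Omega^{-1},T(K)\}$. This matrix is nonsingular by Jensen's inequality and Proposition 2.

Expand the normal log density to second order in $E_i$. The higher-order terms vanish because $\max_i\|E_i\|=o_p(1)$ and $\sum_i(\|a_i\|^2+\|E_i\|_F^2)=O_p(1)$. Under $t=0$, the loglikelihood ratio is thus
$$\sum_i\{a_i^Tz_i+\tfrac12(z_i^TE_iz_i-\mathrm{tr}\,E_i)\}-\tfrac12t^T\mathcal Ft+o_p(1).$$
In the sum, $a_i$ and $E_i$ may be replaced by their leading terms, which are linear in $t$. The result is a Gaussian linear-plus-quadratic form whose quadratic part has vanishing spectral norm and whose variance tends to $t^T\mathcal Ft$. Its characteristic function therefore converges to that of $N(0,t^T\mathcal Ft)$. The experiments are locally asymptotically normal with information $\mathcal F$.

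We now use the Hájek–Le Cam theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). In such experiments, if a parameter satisfies $n^{1/2}\{\psi_n(t)-\psi_n(0)\}\to\dot\psi t$, its local maximal risk, in the form displayed in the lemma, is at least the expected loss under $N(0,\dot\psi\mathcal F^{-1}\dot\psi^T)$. Here $\dot\psi=(I_p\otimes\Gamma_{\mathcal A},\ \eta^T\otimes\Gamma_{\mathcal A,0})$, so this covariance matrix is $V(K)$. □

The next two lemmas construct a prior that turns the sparse envelope model into the two-group model behind Algorithm 2.

**Lemma A4.** *Let $1\le d\le n-k$. Let $R$ be $d\times d$ upper triangular with independent entries $R_{jj}\sim\chi_{n-j+1}$ and $R_{jl}\sim N(0,1)$ for $l>j$. There is a random $d\times k$ matrix $B_*$, independent of $R$, such that the rows of $RB_*$ are independent $N(0,n\Delta/d)$ vectors and*
$$E\|B_*^TB_*-\Delta\|_F^2\le k(k+2)\|\Delta\|^2/d.$$

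*Proof.* Let $\omega_j$ consist of the first $k$ coordinates of a uniform point on the unit sphere in $\mathbb R^{n-j+1}$. Take these vectors independent of each other and of $R$. Starting from $\Upsilon_d=n\Delta/d$, define, for $j=d,\ldots,1$,
$$b_j=\Upsilon_j^{1/2}\omega_j,\qquad \Upsilon_{j-1}=\Upsilon_j-b_jb_j^T.$$
Since $\|\omega_j\|\le1$, we have $0\preceq\Upsilon_{j-1}\preceq\Upsilon_j$. Let $B_*$ have rows $b_j^T$.

The transpose of row $j$ of $RB_*$ is $R_{jj}b_j+\sum_{l>j}R_{jl}b_l$. Condition on $\{\omega_l,R_{l\cdot}:l>j\}$. Since $R_{jj}\omega_j\sim N(0,I_k)$, the two terms are independent centred normal vectors. Their covariance matrices are $\Upsilon_j$ and $\sum_{l>j}b_lb_l^T=\Upsilon_d-\Upsilon_j$. The conditional law of the row is thus $N(0,\Upsilon_d)$. The conditioning variables determine all later rows, so the first assertion follows.

For the second, the matrices
$$(n-j+1)\Upsilon_{j-1}-(n-j)\Upsilon_j=\Upsilon_j^{1/2}\{I-(n-j+1)\omega_j\omega_j^T\}\Upsilon_j^{1/2}$$
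are martingale differences as $j$ decreases. Each has expected squared Frobenius norm at most $k(k+2)\|\Upsilon_d\|^2$. Their sum is $n\Upsilon_0-(n-d)\Upsilon_d=n(\Delta-B_*^TB_*)$. □

**Lemma A5.** *For $R$ as in Lemma A4 and any $\epsilon>0$, there is an independent random upper triangular matrix $L$, with positive diagonal and $\|L\|\le1$, such that the laws of $(R,RL)$ and $(R,L)$ are within $\epsilon$ in total variation.*

*Proof.* Choose a compact set $\mathcal C$ of upper triangular matrices with positive diagonal such that $\mathrm{pr}(R\notin\mathcal C)\le\epsilon/2$. If $\log x$ is uniform on $[a,2a]$, then $x$ has density $1/(ax)$ on $[e^a,e^{2a}]$. The total variation distance between $x$ and $bx+y$ therefore tends to zero as $a\to\infty$, uniformly for $(b,y)$ in compact subsets of $(0,\infty)\times\mathbb R$.

Let the entries $L_{ij}$, $j\ge i$, be independent with this law and $a=a_i$. For fixed $R\in\mathcal C$,
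$$(RL)_{ij}=R_{ii}L_{ij}+\sum_{l>i}R_{il}L_{lj},$$
and the last sum is bounded in terms of $\mathcal C$ and $a_{i+1},\ldots,a_d$. The rows after the $i$th of $L$ and of $RL$ determine each other.

Choose $a_d,\ldots,a_1$ successively so large that, given these later rows, the law of row $i$ of $RL$ is within $\epsilon/(2d)$ of that of row $i$ of $L$, uniformly over $\mathcal C$. Summing over rows and averaging over $R$ gives the bound. Finally, $L$ is bounded. Multiplying it by a small constant gives $\|L\|\le1$ without changing the distance. □

*Proof of Theorem 4.* We first prove the lower bound for $\mathcal P$. Let $d=\min(m,n-k)$, so that $d\to\infty$ and $d/n\to\gamma$. Draw $B_*$ and $L$ independently from Lemmas A4 and A5, with $\epsilon=1/n$. Given them, let $Z_*\sim N(0,I_d)$ and $W=B_*^TZ_*+\xi$. Take the first $d$ inactive responses to be $L^TZ_*$, and the others to be independent standard normal variables.

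With independent normal $e$ and $\xi$, (A10) defines a sparse envelope model with $\mathrm{var}(Z)\preceq I_m$ and parameter $(O_t,\eta_t,\Omega,\Psi,B_*^TB_*)$. Condition (2) and the absence of zero rows are open conditions. By Lemma A4, for fixed $t$ and $\zeta$ this model belongs to $\mathcal P_n(\zeta)$ with prior probability tending to one.

By Bartlett's decomposition, the data matrix of $Z_*$ is $QR$, where $Q$ has orthonormal columns and is independent of $R$, and $R$ is as in Lemma A4. The first $d$ columns of $\mathbb Z$ are $QRL$, and $\mathbb W=QRB_*+\Xi$. Replace $QRL$ by $QL$, leaving $\mathbb W$ unchanged. By Lemma A5, this changes the mixture law of the data by at most $1/n$ in total variation, for every $t$.

After the replacement, $RB_*$ is independent of $(Q,\mathbb Z)$, and $QQ^T$ is a function of $\mathbb Z$. By Lemma A4, the experiment has the form in Lemma A3 with $\mathbb H=(n/d)QQ^T$. This matrix has $d$ eigenvalues equal to $n/d$ and the rest zero, so the conditions of that lemma hold with $K=K_\gamma$.

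Since $\ell$ is bounded, for each finite set $I$ the maximal risk over $\mathcal P_n(\zeta)$ is at least the maximal risk over $t\in I$ in this experiment, less $o(1)$. Applying Lemma A3 to estimators whose maximal risk is within $1/n$ of the infimum gives $\mathcal R(\mathcal P)\ge\mathcal L(K_\gamma)$.

For the lower bound over $\mathcal P^0$, take $Z\sim N(0,I_m)$ and give $B$ independent $N(0,\Delta/m)$ rows. Then $B^TB\to\Delta$ in probability, and the mixture has exactly the form in Lemma A3 with $\mathbb H=\mathbb Z\mathbb Z^T/m$. We have $n^{-1}\mathrm{tr}\,\mathbb H\to1$ in probability and
$$E\|\mathbb H-I_n\|_F^2=n(n+1)/m,$$
so $\max_i\lambda_i=o_p(n)$. The empirical law of the $\lambda_i$ converges to $\mathrm{MP}_\phi$. For $0<\phi<\infty$ this is the theorem of Marchenko & Pastur (1967). For $\phi=0$ it follows from $\mathrm{rank}(\mathbb H)\le m$, and for $\phi=\infty$ from the last display. The preceding argument now gives $\mathcal R(\mathcal P^0)\ge\mathcal L(K_\phi^*)$.

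We turn to the upper bounds. Any sequence of models in $\mathcal P_n(\zeta_n)$ with $\zeta_n\to0$ eventually satisfies the conditions of Theorem 3. In particular, Assumption 1 holds with a common $\kappa$, because $q$ is fixed and the errors are normal with bounded variances. By the Cramér–Wold device, the risk of $\hat\beta$ tends to $\mathcal L(K_\gamma)$ along every such sequence. A diagonal argument shows that its local maximal risk, with the upper limit in $n$, is $\mathcal L(K_\gamma)$. This proves the first identity. It also proves the second for $\phi\in\{0,\infty\}$, where $K_\phi^*=K_\gamma$.

It remains to treat $\mathcal P^0$ with $0<\phi<\infty$. Fix $J$. Choose an orthonormal eigenbasis of $P_c\mathbb HP_c$ on $1_n^\perp$, as a measurable function of that matrix. Order it by eigenvalue and divide it into $J$ consecutive groups of nearly equal size. Run Algorithm 2 with the corresponding projections $P_g$. We verify Lemma A2 along any sequence with $\theta\to\theta_0$.

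Here $B^TB=\Delta$ and $\|\mathbb H\|=O_p(1)$. By rotational invariance of $Z$, the pair $(\mathbb H,\mathbb ZB)$ has the law of
$$\big(\mathbb H,\ \mathbb ZN(N^TN)^{-1/2}\Delta^{1/2}\big),$$
where $N$ is an independent $m\times k$ standard normal matrix. Apply Lemma A1 to $N$, with $m$ in place of $n$, and use $N^TN/m=I+O_p(n^{-1/2})$. This gives
$$n^{-1}B^T\mathbb Z^TP_g\mathbb ZB=n^{-1}\mathrm{tr}(P_g\mathbb H)\Delta+O_p(n^{-1/2}).$$
The cross term $n^{-1}B^T\mathbb Z^TP_g\Xi$ is $O_p(n^{-1/2})$ by its conditional variance. Together with Lemma A1 for $\Xi$, this proves (i) with $\Theta_g=\pi_g\Psi+n^{-1}\mathrm{tr}(P_g\mathbb H)\Delta$.

Given $\mathbb Z$, the entries of $m^{-1/2}P_g\mathbb ZN$ and $P_g\Xi$ are centred normal, with variances at most $\|\mathbb H\|$ and $\|\Psi\|$ respectively. This proves (ii).

By the Marchenko–Pastur theorem and eigenvalue interlacing, $n^{-1}\mathrm{tr}(P_g\mathbb H)\to\bar\lambda_g/J$, where $\bar\lambda_g$ is the average of the quantile function of $\mathrm{MP}_\phi$ over $[(g-1)/J,g/J]$. So (iii) holds with
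$$K^{(J)}=J^{-1}\sum_{g=1}^J(\Psi+\bar\lambda_g\Delta)^{-1}.$$
As before, the local minimax risk is at most $\mathcal L(K^{(J)})$. As $J\to\infty$, the step approximations to the quantile function converge in $L^1$, and $\lambda\mapsto(\Psi+\lambda\Delta)^{-1}$ is Lipschitz on $[0,\infty)$. Hence $K^{(J)}\to K_\phi^*$, which completes the proof. □

*Proof of Corollary 1.* If $r=o(n)$, Theorem 3 shows that $\hat\beta$ has the stated property. Otherwise, pass to a subsequence along which $r/n\to\phi\in(0,\infty]$; the proof of Theorem 4 applies along it. Since $\Delta\ne0$, we have $K_\phi^*\ne\Psi^{-1}$. By Proposition 2, there is a vector $a$ with $a^TV(K_\phi^*)a>a^TV_Oa$. For $\ell(x)=\min\{(a^Tx)^2,1\}$, Theorem 4 then gives
$$\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P^0)>\mathcal L(\Psi^{-1}).$$
By the diagonal argument above, an estimator with the stated property would have local maximal risk $\mathcal L(\Psi^{-1})$, a contradiction. □
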